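# A Dimension that Characterizes the Sample Complexity of PAC Learning Quantum Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC dimension determines how many samples are needed to PAC learn a class of Boolean functions. Chung and Lin [CL21] extended the PAC model to quantum channels and left open whether any quantity plays the same role there. We give such a quantity, the *spectral dimension*, which is defined from the overlaps of single purified samples. For every concept class and every accuracy $\epsilon$, the $(\epsilon,\delta)$-sample complexity $T(\epsilon,\delta)$ satisfies
$$\tfrac1{24}\,T(\epsilon,1/3)\le \dim_\epsilon\le 576\,T(\epsilon,1/6).$$
The outputs may be mixed and of any dimension. For Boolean functions and small constant $\epsilon$, the spectral dimension is the VC dimension up to a constant factor.

The definition optimizes over purifications. We show that any fixed choice of purifications gives the same answer, up to a change of scale and a logarithmic factor. For well-separated pure states $\psi_1,\dots,\psi_N$ we get a closed formula: the number of copies needed for discrimination is, up to a constant factor, the Schur multiplier norm of the matrix with off-diagonal entries $1/(1-\langle\psi_j|\psi_{j'}\rangle)$. The main tool is an Occam's razor for quantum advice, which replaces $m$ qubits of advice, possibly entangled with the samples, by $O(m)$ additional samples at constant accuracy.

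Finally, we show that no dimension defined from one input distribution at a time can work, and that agnostic learning is hard even with pure outputs.

## 1 Introduction

In Valiant's probably approximately correct (PAC) model [Val84], a learner sees an unknown function from a known class $C$ evaluated on random inputs, and must predict it on new inputs. Two results govern the number of samples. Occam's razor says that $O(\log|C|)$ samples suffice at constant accuracy. The VC theorem [BEHW89] gives the right answer for each individual class, which can be far smaller.

Chung and Lin [CL21] introduced the corresponding model for quantum channels. A sample is a pair $(x,c(x))$, where $x$ is the classical description of an input drawn from an unknown distribution $D$, and $c(x)$ is one copy of the output of the target channel $c\in C$. With probability $1-\delta$, the learner must find a hypothesis $h$ with
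$$\Delta_D(c,h)=\mathbb E_{x\sim D}\,\Delta_{tr}(c(x),h(x))\le\epsilon .$$
Let $T(\epsilon,\delta)$ be the least number of samples that suffices. Chung and Lin proved an Occam's razor for this model. They named a generalization of the VC dimension as the ideal result, but considered it possibly out of reach, in part because it would have to cover the learning of arbitrary classical distributions.

We give such a generalization. Take a finite list of pairs $(D,c)$, purify one sample from each, and let $G$ be the Gram matrix of the purifications. A *witness* is a positive semidefinite matrix $\Gamma$ of norm one, indexed by the list. We require its norm to drop to at most $1-\delta$ when it is restricted to the pairs that any one hypothesis approximates within $\epsilon$. The *spectral dimension* is
$$\dim_{\epsilon,\delta}=\sup\frac1{\|\Gamma\circ(J-G)\|},$$
where $J$ is the all-ones matrix and $\circ$ is the entrywise product (Definition 6). We write $\dim_\epsilon=\dim_{\epsilon,1/4}$. The definition mentions no learner, measurement or tensor power. A shattered set gives a witness, namely the lazy random walk on its Boolean cube (Example 7).

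**Theorem 1.** *For every concept class, every $\epsilon\ge0$, and all $0<\gamma<\min\{\delta,1-\delta\}$,*
$$\frac\gamma2\,T(\epsilon,\delta+\gamma)\le\dim_{\epsilon,\delta}\le\frac4{\gamma^2}\,T(\epsilon,\delta-\gamma).$$

The accuracy $\epsilon$ is the same in all three terms. The theorem holds for both proper and improper learning.

A witness may list one pair $(D,c)$ many times with different purifications. Our second result removes this freedom. Fix any purification $|\hat c(x)\rangle$ of each output, with an environment of dimension $r$. For pure outputs we can take $r=1$ and use the output vectors with arbitrary phases. Let $\dim^*$ be the dimension obtained from lists of distinct pairs and the explicit overlaps
$$G_{(D,c),(D',c')}=\sum_x\sqrt{D(x)D'(x)}\;\langle\hat c(x)|\hat c'(x)\rangle .\tag{1.1}$$
Since $\dim^*\le\dim$, this quantity bounds the sample complexity from below. It also bounds it from above.

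**Theorem 2.** *There is a universal constant $a>0$ such that the following holds. Let $\epsilon,\delta\in(0,1/2)$, $\eta=a(\epsilon\delta)^2$ and $d=1+\dim^*_{\eta,\eta}$. Then*
$$T(\epsilon,\delta)=O\!\left(\frac d{\eta^2}\log\frac{dr}\eta\right).$$

For pure outputs, the overlaps (1.1) therefore characterize learnability, with no dependence on the input or output dimension. For mixed outputs the factor $\log r$ is necessary (Remark 14).

The proof treats the purifying registers as advice, and then removes the advice. This step is sharpest for the loss
$$\ell_D(c,h)=\mathbb E_{x\sim D}\big\|\sqrt{c(x)}-\sqrt{h(x)}\big\|_2^2 ,$$
which lies between $\Delta_D^2$ and $2\Delta_D$.

**Theorem 3 (Occam's razor with quantum advice).** *Suppose that each pair $\theta=(D,c)$ comes with a state $\beta_\theta$ on registers $BR$, where $R$ has $m$ qubits. Suppose that some measurement of $BR$ outputs a hypothesis with expected loss $\ell_D$ at most $\eta$ for every $\theta$. Then for every $k\ge1$, some measurement of $B$ and $k$ fresh samples has expected loss $O(\eta+m/k)$ for every $\theta$, using the same set of hypotheses. The same holds when both losses are averaged over a finitely supported prior on $\theta$.*

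The cost is additive, although $B$ may hold many samples and different advice may call for incompatible measurements of them. For example, a union of $L$ classes, each learnable to loss $\eta$ from $n$ samples, is learnable to loss $O(\eta)$ from $n+O(\eta^{-1}\log L)$ samples. When $B$ is empty and $R$ names the target, the theorem gives $T(\epsilon,1/3)=O(\epsilon^{-2}\log|C|)$ for mixed outputs. The bound in [CL21] is $O(\epsilon^{-2}\log^4|C|)$.

### 1.1 Approximate State Discrimination and Related Problems

When all channels are constant, the model becomes the *approximate state discrimination* problem of [CL21]. Theorem 1 thus characterizes that problem for every set of states, including every set of classical distributions. For exact discrimination of pure states, the dimension has a closed form. Write $\gamma_2(K)=\max_{M\ne0}\|K\circ M\|/\|M\|$ for the Schur multiplier norm.

**Corollary 4.** *Let $\psi_1,\dots,\psi_N$, with $N\ge2$, be pure states at pairwise trace distance at least $\epsilon$. Let $K_{jj'}=1/(1-\langle\psi_j|\psi_{j'}\rangle)$ for $j\ne j'$, and $K_{jj}=0$. The number of copies needed to identify every state with probability $5/6$ is $\Omega(\gamma_2(K))$ and*
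$$O\Big(\big(\gamma_2(K)+\epsilon^{-2}\log(2+\gamma_2(K))\big)\log(2/\epsilon)\Big).$$
*In particular, it is $\Theta(\gamma_2(K))$ for constant $\epsilon$.*

| Concepts | Quantity | Guarantee |
|---|---|---|
| Boolean functions | VC dimension [BEHW89] | upper and lower bounds |
| Functions with any label set | DS dimension [BCD+22] | upper and lower bounds |
| Quantum channels | class size [CL21], covering numbers [FQR24] | upper bounds |
| States, exact discrimination | mixing coefficient [ZL26] | tight, defined from many copies |
| Quantum channels | spectral dimension | tight, defined from one sample |

*Table 1: Quantities that control sample complexity.*

### 1.2 Related Works

Bădescu and O'Donnell [BO21] studied hypothesis selection for quantum states. The problem reduces to shadow tomography, for which recent algorithms [JHL26, GPS+26] use $O(\epsilon^{-2}\log^2m)$ copies for $m$ observables. Fanizza, Quek and Rosati [FQR24] bounded the cost of learning channels by covering numbers. Neither class size nor covering numbers can characterize the sample complexity, since any number of orthogonal states can be distinguished with one copy.

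The closest result is by Zhou and Leditzky [ZL26]. They characterize exact state discrimination by a generalized Dobrushin coefficient, whose definition takes a supremum over the number of copies. Lechner and Ben-David [LB24] rule out scale-free dimensions for distribution learning. This does not conflict with Theorem 1, because our dimension depends on $\epsilon$.

Our definition is modeled on the adversary bound for quantum query complexity [Amb02, HLS07], which is tight for queries [Rei11]. Our lower bound is the usual adversary argument; the adversary method was applied to copies of a state in [ABC+20]. The averaging in our upper bound is inspired by Belovs and Yolcu [BY23]. We also use the random purification channel of Tang, Wright and Zhandry [TWZ25]. The vectors behind (1.1) generalize the quantum examples studied in [AdW18].

The proof of Theorem 3 builds on recovery maps [FR15, JRS+18, FHSW22]. Choosing a good number of samples by an entropy argument is a standard device, used for best observable selection in [COPW26, Appendix A].

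### 1.3 Technical Overview

**From dimension to learner.** Average the entrywise powers $G^{\circ0},\dots,G^{\circ(n-1)}$. Multiplying the average entrywise by $J-G$ makes the sum telescope. The average is also a Gram matrix, that of uniform superpositions of $0,\dots,n-1$ purified samples. So any obstruction to learning from these superpositions yields a witness of value $\Omega(n)$. If the purification is random, the superposition can be prepared from ordinary samples.

**Fixed purifications.** With a fixed purification, the superposition cannot be prepared. It does, however, consist of ordinary samples entangled with a register of only $O(n\log(nr))$ qubits at constant accuracy. We regard this register as advice.

**Removing advice.** After some additional samples, the advice has little conditional mutual information with the next sample, and the learner can regenerate it with a rotated Petz map. The usual recovery guarantee only says that the resulting hypothesis has the right joint state with one fresh sample. This is too weak for mixed outputs, because a mixture of states far from a hypothesis can be close to it. We instead show that the Petz map which generates an output nearly acts as the square root of the true output (Lemma 12). We then move it past the Petz map which generates the advice (Lemma 13).

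### 1.4 Lower Bounds and Agnostic Model

A shattered set certifies hardness with a single input distribution, whereas our witnesses let $D$ vary with the concept. This is unavoidable. Some classes need only $O(\epsilon^{-2})$ samples under each known distribution, yet need arbitrarily many when the distribution is unknown, even for improper learners (Theorem 15).

Chung and Lin also asked whether channels with pure outputs can be learned agnostically with few samples. They cannot, even if the class has two concepts and any approximation factor below $3$ is allowed (Theorem 16).

### 1.5 A Combinatorial Dimension?

Our dimension is spectral and does not count shattered points. As with the DS dimension, its witnesses are finite but have no a priori size bound. We do not know whether a purely combinatorial equivalent exists, or whether the change of scale in Theorem 2 is needed. Our learners are not claimed to be time efficient.

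## 2 Preliminary

Logarithms are natural. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Frobenius norm, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity. Identity tensor factors are often omitted. Complex powers of a positive semidefinite matrix vanish on its kernel. States satisfy the standard inequalities
$$\Delta_{tr}(\rho,\sigma)^2\le\|\sqrt\rho-\sqrt\sigma\|_2^2\le2\Delta_{tr}(\rho,\sigma).\tag{2.1}$$

If $G$ is a Gram matrix of unit vectors, the map $M\mapsto M\circ G$ is unital and completely positive. It therefore preserves positivity and does not increase the operator norm.

All priors have finite support. We use the minimax theorem as in [HW12, CL21]: if every prior admits a measurement with a given bound on its average loss, then one measurement meets that bound on every instance. This applies because our sets of measurements are compact and convex.

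### 2.1 Random Purification

**Theorem 5** ([TWZ25, Lemma 2.11])**.** *For all $q$ and $l$ there is a channel that maps $\rho^{\otimes l}$ to $\mathbb E_U\,|\psi_U\rangle\langle\psi_U|^{\otimes l}$ for every state $\rho$ on $\mathbb C^q$. Here $\psi_U=(I\otimes U)\psi$, the vector $\psi\in\mathbb C^q\otimes\mathbb C^q$ is any purification of $\rho$, and $U$ is a Haar random unitary.*

### 2.2 Two Analytic Facts

Let $f$ be entire and bounded on the strip $0\le\operatorname{Re}z\le\frac12$, with $|f|\le1$ on both boundary lines. Apply the Poisson formula to $1-\operatorname{Re}f$ and drop the nonnegative term from the left boundary. For $0<u<\frac12$ this gives
$$1-\operatorname{Re}f(u)\ge\int_{\mathbb R}\Big(1-\operatorname{Re}f(\tfrac12+it)\Big)\frac{\sin2\pi u}{\cosh2\pi t+\cos2\pi u}\,dt.\tag{2.2}$$
We write $\mathbb E_t$ for the average with respect to the probability density $w(t)=\pi/(1+\cosh2\pi t)$.

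For Hermitian $M,M'$ with eigenpairs $(\lambda_a,u_a)$ and $(\lambda'_b,u'_b)$, and any function $f$,
$$\|f(M)-f(M')\|_2^2=\sum_{a,b}|f(\lambda_a)-f(\lambda_b')|^2\,|\langle u_a|u_b'\rangle|^2 .$$
The function $y\mapsto y|y|^{2it}$ is $\sqrt{1+4t^2}$-Lipschitz and preserves absolute values. So for states $\rho,\sigma$ and $z=\frac12+it$,
$$\|\sqrt\rho-\sqrt\sigma\|_2\le\|\rho^z-\sigma^z\|_2\le\sqrt{1+4t^2}\,\|\sqrt\rho-\sqrt\sigma\|_2 .\tag{2.3}$$
For an arbitrary matrix let $|Z|=\sqrt{Z^\dagger Z}$ and $f_t(Z)=Z|Z|^{2it}$. The same identity, applied to Hermitian dilations, gives
$$\big\||Z|-|Z'|\big\|_2\le\sqrt2\,\|Z-Z'\|_2,\qquad\|f_t(Z)-f_t(Z')\|_2\le\sqrt{2+8t^2}\,\|Z-Z'\|_2 .\tag{2.4}$$

## 3 Problem Definitions

### 3.1 Learning Quantum Channels in PAC Model

We fix a set $\mathcal X$ of input descriptions, a concept class $C$, and a set of hypotheses $H\supseteq C$. Proper learning is the case $H=C$. These sets and the output dimension are finite, but the constants in our bounds do not depend on them.

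An *instance* is a pair $\theta=(D,c)$, where $D$ is a distribution on $\mathcal X$ and $c\in C$. A sample from $\theta$ is the state
$$\rho_\theta=\sum_xD(x)\,|x\rangle\langle x|\otimes c(x).$$
A hypothesis $h$ *solves* $\theta$ if $\Delta_D(c,h)\le\epsilon$. The sample complexity $T(\epsilon,\delta)$ is the least $T$ for which one measurement of $\rho_\theta^{\otimes T}$ solves every $\theta$ with probability at least $1-\delta$.

### 3.2 Spectral Dimension

**Definition 6.** A *list* consists of instances $\theta_1,\dots,\theta_N$, with repetitions allowed, and purifications $\psi_j$ of $\rho_{\theta_j}$ in a common space. Let $G_{jj'}=\langle\psi_j|\psi_{j'}\rangle$. Let $\Pi_h$ project onto the coordinates $j$ for which $h$ solves $\theta_j$. An *$(\epsilon,\delta)$-witness* on the list is an $N\times N$ matrix $\Gamma$ with
$$\Gamma\succeq0,\qquad\|\Gamma\|=1,\qquad\|\Pi_h\Gamma\Pi_h\|\le1-\delta\quad\text{for all }h\in H .$$
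Its *value* is $1/\|\Gamma\circ(J-G)\|$. The dimension $\dim_{\epsilon,\delta}$ is the supremum of the values over all lists and witnesses, or $0$ if there is no witness.

The dimension $\dim^*_{\epsilon,\delta}$ allows only lists of distinct instances, with the purifications $\sum_x\sqrt{D(x)}\,|x\rangle|\hat c(x)\rangle|x\rangle$. Their Gram matrix is (1.1).

**Example 7.** Let $C$ be a Boolean class that shatters $k\ge1$ points, and let $D$ be uniform on these points. List one concept for each labeling $y\in\{0,1\}^k$. Then $1-G_{yy'}$ is the relative Hamming distance between $y$ and $y'$. Let $M$ be the adjacency matrix of the cube, and let $\Gamma=(I+M/k)/2$. We have $\Gamma\circ(J-G)=M/(2k^2)$, which has norm $1/(2k)$.

The labelings solved by one hypothesis lie in a Hamming ball of radius $2\epsilon k$. Orient the edges of this ball towards its center. Out-degrees are at most $2\epsilon k$ and in-degrees are at most $k$, so the restriction of $M$ has norm at most $2k\sqrt{2\epsilon}$. Hence $\Gamma$ is a $(1/32,1/4)$-witness, and $\dim_{1/32}\ge2\,\mathrm{VC}(C)$. Theorem 1 and [BEHW89] give $\dim_{1/32}=O(\mathrm{VC}(C))$.

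## 4 Sample Complexity from the Spectral Dimension

We first show that a witness gives a lower bound.

**Lemma 8.** *Suppose that a learner given $\psi_j^{\otimes T}$ solves $\theta_j$ with probability at least $1-\delta+\gamma$, for every $j$ in a list. Then every $(\epsilon,\delta)$-witness on the list has value at most $4T/\gamma^2$.*

*Proof.* Let $\lambda=\|\Gamma\circ(J-G)\|$, and let $v$ be a unit vector with $\Gamma v=v$. For each $l\ge0$,
$$\|\Gamma\circ G^{\circ l}-\Gamma\circ G^{\circ(l+1)}\|=\|(\Gamma\circ(J-G))\circ G^{\circ l}\|\le\lambda .$$
Run the learner as an isometry on the second register of $\sum_jv_j|j\rangle|\psi_j\rangle^{\otimes T}$, and call the result $\Phi$. The first register is untouched, so
$$\langle\Phi|\Gamma|\Phi\rangle=v^\dagger(\Gamma\circ G^{\circ T})v\ge1-T\lambda .$$

Let $\Pi=\sum_h\Pi_h\otimes|h\rangle\langle h|$, where the second factor acts on the learner's output. Then $\|\Pi\Phi\|^2\ge1-\delta+\gamma$ and $\|\Pi\sqrt\Gamma\|^2=\|\Pi\Gamma\Pi\|\le1-\delta$. Since $(I-\sqrt\Gamma)^2\preceq I-\Gamma$,
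$$\sqrt{1-\delta+\gamma}\le\|\Pi\sqrt\Gamma\,\Phi\|+\|(I-\sqrt\Gamma)\Phi\|\le\sqrt{1-\delta}+\sqrt{T\lambda}.$$
Therefore $\sqrt{T\lambda}\ge\gamma/2$. ∎

For the upper bound, consider the superposition
$$|\Psi_j\rangle=\frac1{\sqrt n}\sum_{l=0}^{n-1}|l\rangle\,|\psi_j\rangle^{\otimes l}\,|0\rangle^{\otimes(n-l)}.\tag{4.1}$$

**Lemma 9.** *Suppose that every $(\epsilon,\delta)$-witness on a list has value at most $d$, where $0\le d\le n$. Then for every prior $\mu$ on the list, some measurement of $\Psi_j$ solves $\theta_j$ with average probability at least $1-\delta-2d/n$.*

*Proof.* The Gram matrix of the $\Psi_j$ is $G_n=\frac1n\sum_{l<n}G^{\circ l}$. Let $\sigma$ be the reduced state of $\sum_j\sqrt{\mu_j}\,|j\rangle|\Psi_j\rangle$ on the first register. Let $\Omega$ be the convex hull of the states supported in the range of some $\Pi_h$. We will find a state in $\Omega$ that has high fidelity with $\sigma$.

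Take any $0\preceq M\preceq I$. Put $\Gamma=M\circ G_n\succeq0$ and
$$b(M)=\max_h\|\Pi_hM\Pi_h\|=\max_{\omega\in\Omega}\operatorname{tr}M\omega .$$
We have $\operatorname{tr}M\sigma\le\|\Gamma\|$ and $\|\Pi_h\Gamma\Pi_h\|\le b(M)$. By telescoping,
$$\|\Gamma\circ(J-G)\|=\tfrac1n\|M-M\circ G^{\circ n}\|\le\tfrac1n ,$$
because both matrices in the difference lie between $0$ and $I$. If $(1-\delta)\|\Gamma\|>b(M)$, then $\Gamma/\|\Gamma\|$ is a witness, which forces $\|\Gamma\|\le d/n$. So in every case
$$(1-\delta)\operatorname{tr}M\sigma-b(M)\le(1-\delta)\,d/n .$$
By the minimax theorem, a single $\omega\in\Omega$ satisfies
$$(1-\delta)\operatorname{tr}M\sigma-\operatorname{tr}M\omega\le(1-\delta)\,d/n\qquad\text{for all }0\preceq M\preceq I .$$

Choose a measurement whose outcome distributions $p,q$ on $\sigma,\omega$ attain the fidelity. The last inequality gives $\sum_o((1-\delta)p_o-q_o)_+\le(1-\delta)d/n$. Hence
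$$F(\sigma,\omega)=\sum_o\sqrt{p_oq_o}\ge\frac{\sum_o\min\{(1-\delta)p_o,q_o\}}{\sqrt{1-\delta}}\ge\sqrt{1-\delta}\,\Big(1-\frac dn\Big).$$

Write $\omega=\sum_o|u_o\rangle\langle u_o|$ with $u_o$ in the range of $\Pi_{h_o}$. By Uhlmann's theorem, an isometry on the register holding $\Psi_j$ produces a state with overlap $F(\sigma,\omega)$ with $\sum_o|u_o\rangle|o\rangle$. The learner applies this isometry, measures $o$, and outputs $h_o$. The projector onto success fixes $\sum_o|u_o\rangle|o\rangle$. So the success probability is at least $F(\sigma,\omega)^2\ge1-\delta-2d/n$. ∎

**Algorithm 1** (learner for a given prior on instances).

1. Set $n=\lfloor2\dim_{\epsilon,\delta}/\gamma\rfloor+1$, and draw $l$ uniformly from $\{0,\dots,n-1\}$.
2. Apply the channel of Theorem 5 to $l$ samples. Record $l$ and pad with blank registers.
3. Apply the measurement of Lemma 9 for the list constructed below.

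*Proof of Theorem 1.* The right inequality follows from Lemma 8, since a learner can ignore the purifying registers.

For the left inequality, assume that the dimension is finite and fix a prior. For each $\theta$ in its support, let $\Psi_{\theta,U}$ be the vector (4.1) built from the purification $\psi_U$ of $\rho_\theta$. Haar measure is invariant under multiplication by a phase. Hence all terms of $\mathbb E_U|\Psi_{\theta,U}\rangle\langle\Psi_{\theta,U}|$ with two different values of $l$ vanish. This average is therefore exactly the state prepared in steps 1 and 2.

By Carathéodory's theorem, the average is a convex combination of finitely many of the states $\Psi_{\theta,U}$. Collecting these over all $\theta$ gives a finite list and a prior on it. By Lemma 9, Algorithm 1 succeeds with average probability at least $1-\delta-\gamma$. It uses at most $n-1\le2\dim_{\epsilon,\delta}/\gamma$ samples. The minimax theorem removes the dependence on the prior. ∎

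**Remark 10.** The proof uses only that each instance has a sample state and a nonempty set of acceptable answers. After changing the meaning of "instance" and "solves", Theorem 1 also covers learning under a known distribution and agnostic learning.

## 5 Occam's Razor with Quantum Advice

Throughout this section, $z=\frac12+it$. The first lemma is a vector form of the recovery inequality [JRS+18, FHSW22]. We include its short proof.

**Lemma 11.** *For a positive definite state $\tau_{BRA}$, let $\xi(t)=\|\tau_{BRA}^z-\tau_{BR}^z\tau_B^{-z}\tau_{BA}^z\|_2$. Then $\mathbb E_t\,\xi(t)^2\le I(R:A|B)_\tau$.*

*Proof.* Let $f(u)=\operatorname{tr}[\tau_{BRA}^{1-u}\tau_{BR}^u\tau_B^{-u}\tau_{BA}^u]$. On the imaginary axis this is the expectation of a unitary, so $|f|\le1$. At $u=z$ it is the inner product of the two matrices in $\xi(t)$. Both have Frobenius norm one; for the second, trace out $R$ first. Thus $1-\operatorname{Re}f(z)=\xi(t)^2/2$. Finally, $f(0)=1$ and $f'(0)=-I(R:A|B)$. Divide (2.2) by $u$ and let $u\to0$. ∎

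The next two lemmas share the following setting. An index $j$ has distribution $\mu$. It determines a state $\beta_j$ on $BR$ and a positive definite state $\alpha_j$ on $A$. The average $\tau_{BRA}=\sum_j\mu_j\beta_j\otimes\alpha_j$ is positive definite. A measurement $\{M_o\}$ on $BR$ produces estimates $\tilde\alpha_o$, with loss
$$\sum_{j,o}\mu_j\operatorname{tr}(M_o\beta_j)\,\big\|\sqrt{\alpha_j}-\sqrt{\tilde\alpha_o}\big\|_2^2\le\eta .$$
Define the isometry $\Lambda=\sum_o|o\rangle\otimes\sqrt{M_o}$, the operator $\tilde\alpha=\sum_o|o\rangle\langle o|\otimes\tilde\alpha_o$, and
$$W=\tau_{BR}^z\tau_B^{-z},\qquad V=\tau_{BA}^z\tau_B^{-z},\qquad V_R=\tau_{BRA}^z\tau_{BR}^{-z}.$$
By (2.3),
$$\sum_j\mu_j\big\|(\alpha_j^z-\tilde\alpha^z)\Lambda\sqrt{\beta_j}\big\|_2^2\le(1+4t^2)\,\eta .\tag{5.1}$$

If $\alpha_j$ can be estimated from $BR$, then $V_R$ acts almost like $\alpha_j^z$.

**Lemma 12.** *Let $\kappa(t)^2=\sum_j\mu_j\|(V_R-\alpha_j^z)\sqrt{\beta_j}\|_2^2$. Then $\mathbb E_t\,\kappa(t)^2=O(\eta)$.*

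*Proof.* See Appendix A. ∎

Since $\operatorname{tr}_RW^\dagger W=I_B$, the map $\sigma\mapsto W(\sigma\otimes I_R)W^\dagger$ is a channel from $B$ to $BR$. It is the rotated Petz map.

**Lemma 13.** *Discard $R$, regenerate it by the rotated Petz map with $t\sim w$, and measure $\{M_o\}$. The expected loss is $O(\eta+I(R:A|B)_\tau)$.*

*Proof.* For a family of operators $Y_j$ with domain $BRA$, define the seminorm
$$\|Y_j\|_\mu^2=\sum_j\mu_j\operatorname{tr}\big[Y_j\,(\operatorname{tr}_R\beta_j\otimes I_{RA})\,Y_j^\dagger\big].$$
By (2.3), the loss at a given $t$ is at most $\|(\alpha_j^z-\tilde\alpha^z)\Lambda W\|_\mu^2$. The operator $\alpha_j^z$ acts only on $A$, so
$$(\alpha_j^z-\tilde\alpha^z)\Lambda W=\Lambda W(\alpha_j^z-V)+\Lambda(WV-V_RW)+(\Lambda V_R-\tilde\alpha^z\Lambda)W .$$
We bound the three terms in turn.

In the first term, $\alpha_j^z-V$ acts only on $BA$. Using $\operatorname{tr}_RW^\dagger W=I_B$, the seminorm equals
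$$\Big(\sum_j\mu_j\big\|(\alpha_j^z-V)\sqrt{\beta_j}\big\|_2^2\Big)^{1/2}\le\kappa(t)+\|(V_R-V)\tau_{BR}^z\|_2=\kappa(t)+\xi(-t).$$
The last equality follows by taking adjoints in the definition of $\xi$.

The second term does not depend on $j$. Its seminorm is $\|(WV-V_RW)\tau_B^z\|_2=\xi(t)$.

The third term does not depend on $j$ either, and $W\tau_BW^\dagger=\tau_{BR}=\sum_j\mu_j\beta_j$. So its seminorm is
$$\Big(\sum_j\mu_j\big\|(\Lambda V_R-\tilde\alpha^z\Lambda)\sqrt{\beta_j}\big\|_2^2\Big)^{1/2}\le\kappa(t)+\sqrt{(1+4t^2)\eta}.$$
Here we added and subtracted $\Lambda\alpha_j^z$, and used (5.1).

Add the three bounds, square, and average over $t$. Lemmas 11 and 12 finish the proof, since $w$ is even and has a finite second moment. ∎

We now return to channels. Fix a prior $\mu$ on instances. Consider the state $\tau=\mathbb E_\theta\,\beta_\theta\otimes\rho_\theta^{\otimes k}$ on $BR$ and the sample registers $S_1,\dots,S_k$.

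**Algorithm 2** (removing the advice).

1. Choose $l<k$ with $I(R:S_{l+1}|BS_1\cdots S_l)_\tau\le2m/k$.
2. Take $l$ samples. From now on, regard them as part of $B$.
3. Draw $t\sim w$. Apply $\sigma\mapsto W_0(\sigma\otimes I_R)W_0^\dagger$, where $W_0=\tau_{BR}^z\tau_B^{-z}$.
4. Apply the measurement $\{M_h\}$ of the learner with advice, and output $h$.

*Proof of Theorem 3.* By the minimax theorem it suffices to treat a fixed prior. We may assume that all $\beta_\theta$, $D$ and $c(x)$ have full support. Otherwise, mix each with a little uniform noise, and let the noise tend to zero using compactness of the set of measurements.

By the chain rule, the $k$ quantities in step 1 sum to $I(R:S_1\cdots S_k|B)\le2m$. So a suitable $l$ exists. Write the next sample $S_{l+1}$ as $XA$, with input register $X$ and output register $A$. With $B$ enlarged as in step 2,
$$I(R:X|B)+I(R:A|BX)\le2m/k .$$

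Apply Lemma 13 with $BX$ in place of $B$. The index is $j=(\theta,x)$, with probability $\mu(\theta)D(x)$. The states are $\beta_j=\beta_\theta\otimes|x\rangle\langle x|$ and $\alpha_j=c(x)$. The measurement is $\{M_h\otimes|x\rangle\langle x|\}$, with estimates $h(x)$. The lemma shows that regenerating $R$ with $W=\tau_{BXR}^z\tau_{BX}^{-z}$ has expected loss $O(\eta+m/k)$.

This operator depends on the test input, so it remains to replace it by $W_0$. The square root of the loss, $\|(\sqrt{\alpha_j}-\sqrt{\tilde\alpha})\Lambda W\|_\mu$, is a seminorm in $W$. Since $\|\sqrt{\alpha_j}-\sqrt{\tilde\alpha_o}\|_2^2\le2$, the replacement changes it by at most
$$\sqrt2\,\|(W-W_0)\tau_{BX}^z\|_2=\sqrt2\,\|\tau_{BXR}^z-\tau_{BR}^z\tau_B^{-z}\tau_{BX}^z\|_2 .$$
By Lemma 11, the mean square of this change is at most $2I(R:X|B)\le4m/k$. The loss with $W_0$ is exactly the expected loss $\ell_D(c,h)$ of Algorithm 2. ∎

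## 6 Fixed Purifications and Pure State Output

*Proof of Theorem 2.* Assume that $d$ is finite. For a large universal constant $a'$, set
$$n=\Big\lceil\frac{2d}\eta\Big\rceil,\quad k=\Big\lceil\frac{a'n}\eta\log\frac{nr}\eta\Big\rceil,\quad T=n+k,\quad s=\Big\lceil\frac{(T+1)^2}\eta\Big\rceil,\quad q=\Big\lceil\frac{s^2}\eta\Big\rceil .$$
We show that every prior $\mu$ admits a learner with $T$ samples and expected error $\Delta_D$ at most $\epsilon\delta$. The minimax theorem and Markov's inequality then give the theorem.

First we reduce to distributions with small support. Draw $(D,c)\sim\mu$, and let $D'$ be the empirical distribution of $s$ independent draws from $D$. Let $\mu'$ be the law of $(D',c)$. A random function $g:\mathcal X\to[q]$ is injective on the support of $D'$ except with probability $s^2/q\le\eta$. Fix a function $g$ that meets this bound under $\mu'$. Let $\mu''$ be $\mu'$ conditioned on injectivity.

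Next we build a learner with advice for $\mu''$. For $\theta=(D',c)$, let $\beta_\theta$ be the pure state
$$\frac1{\sqrt n}\sum_{l<n}|l\rangle|l\rangle\Big(\sum_x\sqrt{D'(x)}\,|x\rangle|\hat c(x)\rangle|g(x)\rangle\Big)^{\otimes l}|0\rangle^{\otimes(n-l)} .$$
The register $R$ contains the second copy of $l$, the environments, and the values of $g$. It has $m=O(n\log(rq))$ qubits. Since $\log q=O(\log a'+\log(nr/\eta))$, we have $m/k\le\eta$ when $a'$ is large enough.

Let $B$ contain everything else. Because $g$ is injective on the support of $D'$, the marginal on $B$ consists of a uniformly random $l$, followed by $l$ ordinary samples and blanks. It can be prepared from $n$ samples.

A learner holding $BR$ can uncompute the second $l$ and the values $g(x)$, and then copy each $x$. This produces the state (4.1) for the fixed purifications. By Lemma 9, it can reach error at most $\eta$ with average probability at least $1-2\eta$. Its expected error is then at most $3\eta$, and by (2.1) its expected loss $\ell$ is at most $6\eta$.

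Theorem 3 now gives a learner that uses $T$ samples and no advice, with expected loss $O(\eta)$ under $\mu''$. By (2.1) and Jensen's inequality, its expected error is $O(\sqrt\eta)$.

Finally, we return to $\mu$. Passing from $\mu''$ to $\mu'$ adds at most $\eta$ to the expected error. The expected error is the mean of a $[0,1]$-valued function of $c$, the $T$ training inputs, and one test input. Under $\mu'$, these $T+1$ inputs come from distinct positions among the $s$ draws, except with probability $(T+1)^2/s\le\eta$. When the positions are distinct, the inputs are independent draws from $D$. So the expected error under $\mu$ is $O(\sqrt\eta)+2\eta$. This is at most $\epsilon\delta$ when $a$ is small enough. ∎

**Remark 14.** The factor $\log r$ is necessary. For $u\in\mathbb F_2^q$, consider the constant channel that outputs $(y,u\cdot y)$ for a uniform $y\in\mathbb F_2^q$. These outputs have pairwise distance $1/2$, and each sample carries at most one bit about $u$. Hence $T(1/5,1/3)=\Omega(q)$. Now take the purifications $2^{-q/2}\sum_y|y,u\cdot y\rangle|y\rangle$, for which $r=2^q$. After uncomputing the last register, Fourier sampling reveals $u$ with probability $1/2$ per copy. By Lemma 8, $\dim^*_{\eta,\eta}$ is bounded independently of $q$.

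*Proof of Corollary 4.* Exact discrimination is the case of one input, $H=C$ and accuracy $0$. Let $d=\dim^*_{0,1/4}$. The witnesses are the positive semidefinite matrices of norm one whose diagonal entries are at most $3/4$. The witness $J/N$ shows that $d\ge1$.

Let $d'$ be the maximum of $\|\Gamma'\|/\|\Gamma'\circ(J-G)\|$ over nonzero Hermitian $\Gamma'$ with zero diagonal. Scale such a matrix so that its norm and its top eigenvalue are both one. Then $(I+\Gamma')/2$ is a witness, so $d\ge2d'$. Deleting the diagonal of a witness leaves norm at least $1/4$, so $d\le4d'$.

Substituting $\Gamma'=K\circ M$ shows that $d'$ is the maximum of $\|K\circ M\|/\|M\|$ over Hermitian $M$ with zero diagonal. Each of these two restrictions on $M$ costs at most a factor of $2$. Hence $d=\Theta(\gamma_2(K))$, and Lemma 8 gives the lower bound.

For the upper bound, take $n=\lceil24d\rceil$. By Lemma 9 and the minimax theorem, one copy of $\Psi_j$ identifies $j$ with probability $2/3$. A majority vote over $b=O(\log(2/\epsilon))$ copies brings the expected loss below any desired constant times $\epsilon^2$. Since the states are pure, the only advice needed is a second copy of each counter $l$. This is $m=O(b\log n)$ qubits.

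Theorem 3 with $k=O(m/\epsilon^2)$ gives expected loss at most $\epsilon^2/6$ from $bn+k$ copies. By (2.1), a wrong answer has loss at least $\epsilon^2$. It therefore occurs with probability at most $1/6$. ∎

## 7 Lower Bounds

### 7.1 One Distribution Is Not Enough

**Theorem 15.** *For every $0<\epsilon\le1/30$ and every integer $T\ge1$, there is a concept class with the following properties.*

1. *For each known distribution $D$, it is properly $(\epsilon,1/6)$-learnable from $O(\epsilon^{-2})$ samples.*
2. *When $D$ is unknown, $T(\epsilon,1/3)>T$ for every set of hypotheses.*

*Proof.* Let $s=10T$ and $L=100\cdot4^T$. Let $Y_1,\dots,Y_L$ be anticommuting Hermitian unitaries on $\mathbb C^q$. The inputs are orthogonal states indexed by $[s]\times[L]$. A concept is specified by $a\in[L]^s$ and $b\in\{\pm1\}^s$. Put
$$\sigma_{a,b}=\bigotimes_{j=1}^s\frac{I+b_jY_{a_j}}q,\qquad y(j,a')=\begin{cases}b_j&\text{if }a'=a_j,\\0&\text{otherwise.}\end{cases}$$
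The concept measures its input $x$ and outputs
$$c(x)=\big(1-\tfrac\epsilon2\big)\,|y(x)\rangle\langle y(x)|\ \oplus\ \tfrac\epsilon2\,\sigma_{a,b}.$$

For the first claim, let $k=\lceil48/\epsilon\rceil$. With probability $11/12$, a set of $O(k/\epsilon)$ samples yields $k$ copies of $\sigma_{a,b}$. Measuring $Y_{a'}$ on block $j$ of each copy estimates $y(j,a')$ with mean squared error at most $1/k$.

For any prior and any real parameter, the pretty good measurement has at most twice the optimal mean squared error ([MLW26]; see also [GPS+26, Section 2.4]). So at each input, the concept that it outputs has the wrong label with probability at most $2/k$. Average over the known $D$ and apply the minimax theorem. By Markov's inequality, the wrong labels have mass at most $\epsilon/2$ with probability $11/12$. In that event $\Delta_D\le\epsilon$.

For the second claim, choose $a$ and $b$ uniformly, and let $D$ be uniform on the inputs $(j,a_j)$. With probability at least $9/10$, the block $j$ of a test input does not occur among the $T$ training inputs. Condition on such a choice of blocks and on the parameters of all other blocks. Write $a,b$ for $a_j,b_j$. The learner is then a measurement $\{M_h\}$ of $((I+bY_a)/q)^{\otimes T}$.

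Let $u_h(a)\in[-1,1]$ be the weight that $h(j,a)$ gives to the label $+1$, minus the weight it gives to $-1$. For $S\subseteq[T]$, let $Y_a^S$ apply $Y_a$ to the copies in $S$. When $|S|$ is odd, these operators anticommute for distinct $a$, so $\|\sum_au_h(a)Y_a^S\|\le\sqrt L$. Hence
$$\mathbb E\,[b\,u_h(a)]=\frac1{Lq^T}\sum_h\sum_{|S|\text{ odd}}\operatorname{tr}\Big[M_h\sum_au_h(a)Y_a^S\Big]\le\frac{2^T}{\sqrt L}=\frac1{10}.$$
The hypothesis gives the correct label weight at most $(1+b\,u_h(a))/2$. Its expected error is therefore at least $0.9\,(0.45-\epsilon/2)\ge0.39$. An $(\epsilon,1/3)$-learner would have expected error at most $\epsilon+1/3<0.39$. ∎

### 7.2 Agnostic Model

In the agnostic model of [CL21], the target $c$ need not belong to $C$. The learner must output $h\in C$ with $\Delta_D(c,h)\le\lambda\min_{c'\in C}\Delta_D(c,c')+\epsilon$, where $\lambda=1$. We also allow larger factors $\lambda$.

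**Theorem 16.** *For every $\lambda<3$ there is an $\epsilon>0$ such that the following holds for all large $s$. There is a class of two isometries from $\mathbb C^s$ to $\mathbb C^{2s}$ for which factor $\lambda$ with probability $2/3$ requires $\Omega(\sqrt s)$ samples, even if the target is an isometry.*

*Proof.* Let $|\phi_u\rangle=\cos u\,|0\rangle+\sin u\,|1\rangle$. Take angles $0<a<b<\pi/4$, and define $p$ by $(1-p)\sin2a=p\sin2b$. The two concepts are $c_\pm:|x\rangle\mapsto|x\rangle|\phi_{\pm a}\rangle$, and $D$ is uniform on the basis states.

Choose a uniform sign $e$. The target maps $|x\rangle$ to $|x\rangle|\phi_{u_x}\rangle$. Independently for each $x$, we set $u_x=ea$ with probability $1-p$, and $u_x=-eb$ otherwise. By the choice of $p$, the average of $|\phi_{u_x}\rangle\langle\phi_{u_x}|$ does not depend on $e$. So the samples carry no information about $e$ until an input repeats. With at most $\sqrt s/4$ samples, a repeat has probability at most $1/32$.

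As $s$ grows, the distances from the target to $c_e$ and $c_{-e}$ converge in probability to
$$p\sin(a+b)\qquad\text{and}\qquad p\big(\sin2b+\sin(b-a)\big).$$
The ratio of the second to the first tends to $1+2\cos b$ as $a\to0$. Choose $b$ and then $a$ so that the ratio exceeds $\lambda$. For small enough $\epsilon$, only $c_e$ is acceptable with probability $1-o(1)$. The learner thus succeeds with probability at most $1/2+1/32+o(1)<2/3$. ∎

## A Proof of Lemma 12

The main ingredient says that if two positive matrices nearly commute, then their imaginary powers nearly multiply.

**Lemma 17.** *Let $P\succ0$ and $Q\succeq0$ satisfy $\operatorname{tr}PQ=1$. Let $Z=\sqrt P\sqrt Q$ and $\zeta=\|Z-Z^\dagger\|_2$. Then*
$$\mathbb E_t\,\big\|P^{it}Q^{it}|Z|-f_t(Z)\big\|_2^2=O(\zeta^2).$$

*Proof.* Put $Y=Q^{1/4}P^{1/2}Q^{1/4}$ and $Z_t=P^{it}ZQ^{it}$. We compare both terms with $Z_t$.

*The first term.* Work in an eigenbasis of $\sqrt Q$, with eigenvalues $s_a$. Let $p_{ab}$ be the entries of $\sqrt P$. The entries of $Z$, $Z^\dagger$ and $Y$ are $p_{ab}s_b$, $p_{ab}s_a$ and $p_{ab}\sqrt{s_as_b}$. Hence $\|Z-Y\|_2\le\zeta$, and (2.4) gives $\||Z|-Y\|_2\le\sqrt2\,\zeta$.

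For positive $s_a,s_b$ we have $\sqrt{s_as_b}\,|\log(s_a/s_b)|\le|s_a-s_b|$. This gives $\|Q^{it}Y-YQ^{it}\|_2\le2|t|\zeta$. Combining the three bounds,
$$\big\|P^{it}Q^{it}|Z|-Z_t\big\|_2\le(1+\sqrt2+2|t|)\,\zeta .\tag{A.1}$$

*The second term.* We have $\|Y\|_2^2=\operatorname{tr}Z^2=1-\zeta^2/2$, and $Y\neq0$. Let $N=Y/\|Y\|_2$, and take the polar decomposition $P^{1/4}Q^{1/4}=U\sqrt Y$. Consider
$$g(u)=\operatorname{tr}\big[P^uQ^uN^{2-2u}U^\dagger\big].$$
On the imaginary axis, $|g|\le\operatorname{tr}N^2=1$. At $u=\frac12+is$, the value of $g$ is the inner product of the unit vectors $N_s=UN^{1+2is}$ and $Z_s$. So $1-\operatorname{Re}g(\frac12+is)=e(s)^2/2$, where $e(s)=\|Z_s-N_s\|_2$. Also,
$$g(1/4)=\|Y\|_2^{1/2}\ge1-\zeta^2/2 .$$
Apply (2.2) at $u=1/4$. Since $w(s)\le\pi/\cosh2\pi s$, we obtain
$$\int e(s)^2\,w(s)\,ds\le\pi\zeta^2 .\tag{A.2}$$

Now $f_t(N_s)=N_{s+t}$ and $f_t(Z_s)=P^{is}f_t(Z)Q^{is}$. All these matrices vanish on the kernel of $Q$, so right multiplication by $Q^{is}$ preserves their distances. By (2.4), for every $s$,
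$$\|Z_t-f_t(Z)\|_2=\|Z_{s+t}-f_t(Z_s)\|_2\le e(s+t)+\sqrt{2+8t^2}\;e(s).$$
Square this, and average over $s\in[0,1]$ and $t\sim w$. For $s\in[0,1]$ we have $w(t)\le\exp(2\pi)\,w(s+t)$ and $w(s)\ge w(1)$. So (A.2) gives $\mathbb E_t\|Z_t-f_t(Z)\|_2^2=O(\zeta^2)$. Together with (A.1), this proves the lemma. ∎

*Proof of Lemma 12.* Define
$$L=\sum_j\langle j|\otimes\sqrt{\mu_j\beta_j}\otimes I_A,\qquad Q=L^\dagger L,\qquad P=\sum_j|j\rangle\langle j|\otimes I_{BR}\otimes\alpha_j .$$
Then $LL^\dagger=\tau_{BR}\otimes I_A$ and $LPL^\dagger=\tau_{BRA}$, so $\operatorname{tr}PQ=1$. The operator $U_0=L^\dagger\tau_{BR}^{-1/2}$ is an isometry. With $Z=\sqrt P\sqrt Q$, we have
$$Q=U_0\tau_{BR}U_0^\dagger,\qquad\sqrt Q=U_0L,\qquad|Z|^2=U_0\tau_{BRA}U_0^\dagger .$$
Therefore
$$\kappa(t)=\|V_RL-LP^z\|_2=\big\||Z|^{1+2it}Q^{-it}-Z^\dagger P^{it}\big\|_2=\big\|P^{it}Q^{it}|Z|-f_t(Z)\big\|_2 .$$
For the second equality, multiply on the left by $U_0$. For the third, take adjoints, then multiply on the left by $P^{it}$ and on the right by $|Z|^{2it}$, which is unitary on the support of $Q$.

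By Lemma 17, it remains to show that $\zeta^2\le2\eta$. This is a form of the factor-two bound for the pretty good measurement [MLW26], and we prove it directly.

Let $M=U_0\Lambda^\dagger\sqrt{\tilde\alpha}\,\Lambda U_0^\dagger$, which is Hermitian, and let $E=M\sqrt Q-\sqrt Q\sqrt P$. By (5.1) at $t=0$,
$$\|E\|_2^2=\sum_j\mu_j\big\|\Lambda^\dagger(\sqrt{\tilde\alpha}-\sqrt{\alpha_j})\Lambda\sqrt{\beta_j}\big\|_2^2\le\eta .$$
In the eigenbasis of $\sqrt Q$ used above, $E_{ab}=M_{ab}s_b-s_ap_{ab}$ and $(E^\dagger)_{ab}=s_aM_{ab}-p_{ab}s_b$. Eliminating $M_{ab}$ gives
$$s_aE_{ab}-s_b(E^\dagger)_{ab}=(s_b^2-s_a^2)\,p_{ab}.$$
It follows that $|s_b-s_a|\,|p_{ab}|\le\max\{|E_{ab}|,|(E^\dagger)_{ab}|\}$; this is trivial when $s_a=s_b=0$. The left side is the absolute value of $(Z-Z^\dagger)_{ab}$. Summing the squares gives $\zeta^2\le2\|E\|_2^2\le2\eta$. ∎
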